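# A Two-Thirds Power Law for the Interaction Order Hidden by Mixtures of Product Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Interaction screening examines a few variables at a time, and latent subgroups can hide dependence from it. We determine, up to absolute constants, how high an order $T$ subgroups can hide when each follows a product model. The least number of product distributions whose mixture on $k$ binary variables is $(k-1)$-wise uniform but not uniform is of order $k^{3/2}$. The previous bounds were of orders $k$ and $k^2$. Consequently, for independent covariates and a regression function that is a sum of $T$ nonnegative products, blocks of order $T^{2/3}$ are necessary and sufficient for screening at the population level. They also suffice for mixtures of $T$ bounded additive regressions with an independent label and error. For learning mixtures of $T$ product distributions in dimension $q$, at an accuracy depending only on $T$, the statistical query lower bound rises from $q^{\Omega(\sqrt T)}$ to $q^{\Omega(T^{2/3})}$. For testing their uniformity, the order of this exponent is optimal.

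**KEYWORDS:** Binary expansion; Data heterogeneity; Interaction screening; Latent class model; Statistical queries

## 1. Introduction

A regression model with an unobserved subgroup label $Z\in\{1,\dots,T\}$ can be written as

$$Y=f_Z(X)+\varepsilon, \tag{1}$$

where $X=(X_1,\dots,X_q)$ and $\varepsilon$ is a random error. Li et al. (2022) predict the distribution of $Y$ in this model by regressing its binary resolutions on binary patterns of $X$, building on Zhang (2019). They keep patterns that involve at most two covariates, and their sure screening theorem assumes that each relevant pattern has a marginal signal.

Such assumptions are customary (Fan and Lv 2008; Fan, Feng, and Song 2011), and can sometimes be derived from shape constraints (Xu, Chen, and Lafferty 2016). Heterogeneity threatens them, because effects that are visible within every subgroup may cancel in the population. How many covariates must then be examined jointly? For unrestricted $f_t$ there is no bound even when $T=1$. We therefore take each subgroup to have product structure, and ask what mixing alone can hide.

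The same question arises for mixtures of $T$ product distributions on $\{-1,1\}^q$. Feldman, O'Donnell, and Servedio (2008) learn these with a running time whose dependence on the dimension is $q^{O(T^3)}$, and Chen and Moitra (2019) improved it to $q^{O(T^2)}$. The latter article is the closest earlier work. It constructs a mixture of $O(k^2)$ product distributions that agrees with the uniform distribution on all moments of order below $k$, but not of order $k$, and deduces a statistical query lower bound of $q^{\Omega(\sqrt T)}$. Elementary linear algebra shows that order $k$ components are needed. To our knowledge, the gap between $k$ and $k^2$ has remained open.

In this article, we show that the answer is of order $k^{3/2}$. The exponent comes from plane curves. We place the subgroups on a real curve of degree $D$, at a cost of $D$ subgroups per variable. The mixing weights can be made positive once the genus, about $D^2/2$, reaches $k$. The harder half of the proof shows that no other configuration does better by more than a constant factor.

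The screening results concern exact population signals, and we do not give an explicit size for these signals. For the same reason, the accuracy in our query lower bound is not explicit, whereas that of Chen and Moitra is.

Section 2 reduces screening to a moment problem and gives the construction. Section 3 states the main theorem and its consequences. Section 4 concludes, and the remaining proofs are in the Appendix.

## 2. Methodology

### 2.1. From Patterns to Moments

Write $[k]=\{1,\dots,k\}$. Let $m_1,\dots,m_k$ be the coordinate functions on $\mathbb R^k$, and put $m_S=\prod_{j\in S}m_j$. For a measure $w$, write $w(f)=\int f\,dw$.

**Definition 1.** A finitely supported probability measure $w$ on $\mathbb R^k$ is *$k$-hidden* if

$$w(m_S)=0\quad(\emptyset\ne S\subsetneq[k]),\qquad w(m_{[k]})\ne0 .$$

Let $T^*(k)$ be the least number of atoms of such a measure, and let $r(T)=\max\{k:T^*(k)\le T\}$.

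Rescaling the coordinates preserves this property. We may thus take the atoms $(m_{t1},\dots,m_{tk})$, with weights $w_t$, as close to the origin as we wish, and take $\gamma=w(m_{[k]})>0$. Then

$$\sum_t w_t\prod_{j=1}^k(1+m_{tj}x_j)=1+\gamma x_1\cdots x_k,\qquad x\in\{-1,1\}^k. \tag{2}$$

The left side is the density of a mixture of product distributions relative to the uniform law. Hence $T^*(k)$ is the number of components described in the abstract.

For $k\ge3$, the functions $1,m_1,\dots,m_k$ are nonzero and orthogonal in $L^2(w)$, so

$$T^*(k)\ge k+1. \tag{3}$$

Also $T^*(1)=1$, $T^*(2)=2$ and $T^*(3)=4$, attained by the uniform laws on the sign vectors with product one.

**Assumption 1.** The covariates $X_1,\dots,X_q$ are independent, and

$$F=\sum_{t=1}^T\prod_{j=1}^q g_{tj}(X_j)$$

with bounded, nonnegative, measurable $g_{tj}$.

This covers the mean of a mixture of bounded log-additive regressions. It also covers the conditional Laplace transform of a mixture of bounded additive functions.

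**Lemma 1.** Under Assumption 1, let $S$ be a minimal set for which $\mathbb E(F\mid X_S)$ is not almost surely constant. Then $|S|\le r(T)$.

*Proof of Lemma 1.* Some product of indicators $\prod_{j\in S}I(X_j\in B_j)$ is correlated with $F$. Write each indicator as a constant plus a centered function $a_j(X_j)$. By minimality, $\mathbb E(F\prod_{j\in R}a_j)$ vanishes for $\emptyset\neq R\subsetneq S$, so it is nonzero for $R=S$. Discard the summands of $F$ that have mean zero, and set

$$w_t\propto\prod_{j=1}^q\mathbb E g_{tj},\qquad m_{tj}=\frac{\mathbb E(a_jg_{tj})}{\mathbb E g_{tj}}\quad(j\in S).$$

Then $w(m_R)=\mathbb E(F\prod_{j\in R}a_j)/\mathbb EF$, so $w$ is $|S|$-hidden. $\square$

For continuous covariates, the binary expansion patterns form a complete orthonormal system. Thus $\mathbb E(F\mid X_S)$ is nonconstant exactly when $F$ is correlated with some pattern, of some depth, in the covariates $X_S$.

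### 2.2. Hidden Measures from Plane Curves

We use two standard facts about a smooth complex plane curve of degree $D\ge4$, which has genus $g=(D-1)(D-2)/2$ (Miranda 1995).

1. The rational functions with poles bounded by an effective divisor $E$ form a space of dimension at most $\deg E+1$.
2. Except at finitely many points $Q$, the Weierstrass points, a rational function whose only possible pole is at $Q$, with order at most $g$, is constant.

The passage from positivity to atoms below is the usual duality argument for quadrature rules (Tchakaloff 1957).

**Lemma 2.** For $k\ge2$, we have $T^*(k)\le k(\lceil\sqrt{2k}\,\rceil+2)$.

*Proof of Lemma 2.* Let $D=\lceil\sqrt{2k}\,\rceil+2$, so that $g\ge k$. Choose a smooth real curve $C$ of degree $D$ that meets a real line in $D$ distinct real points. This is possible because the intersection condition is open and smooth curves are dense. After moving the line slightly, one intersection point $Q$ is not a Weierstrass point. Small rotations about $Q$ give distinct lines $L_1=0,\dots,L_k=0$ through $Q$, each meeting $C$ in $D$ distinct real points.

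Take a real linear form $L_0$ with $L_0(Q)\ne0$, and a real point $P_0\in C$ on none of the $k$ lines. Define

$$\mu_j=L_0/L_j-(L_0/L_j)(P_0),\qquad \mu_S=\prod_{j\in S}\mu_j,\qquad \mathcal V=\operatorname{span}_{\mathbb R}\{\mu_S:S\ne\emptyset\}.$$

The function $\mu_S$ has a pole of order exactly $|S|$ at $Q$. Its other poles are simple and lie among $k(D-1)$ fixed real points. Every element of $\mathcal V$ vanishes at $P_0$, so $\dim\mathcal V\le kD$.

Let $\Gamma$ be the set of real points of $C$ off the $k$ lines, and suppose $f\in\mathcal V$ is nonnegative on $\Gamma$. A function changes sign at a simple real pole, so $f$ has no pole other than $Q$. Its order there is at most $k\le g$. Hence $f$ is constant, and $f=f(P_0)=0$.

The convex cone generated by the evaluations at points of $\Gamma$ therefore lies in no half-space, so it is all of $\mathcal V^*$. By the pole orders at $Q$, some $\psi\in\mathcal V^*$ has $\psi(\mu_{[k]})=1$ and annihilates the other $\mu_S$. Carathéodory's theorem writes $\psi$ as a positive combination of evaluations at no more than $kD$ points $P_t$. Normalize the coefficients, and place them at $(\mu_1(P_t),\dots,\mu_k(P_t))$. The resulting measure is $k$-hidden. $\square$

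## 3. Theoretical Studies

In this section, we first show that the construction is optimal up to a constant. We then give the consequences for screening and for statistical queries.

**Theorem 1.** For every $k\ge1$,

$$\frac{k^{3/2}}{600}\le T^*(k)\le 4k^{3/2}.$$

Consequently, $\lfloor (T/4)^{2/3}\rfloor\le r(T)\le(600\,T)^{2/3}$.

Positivity of the weights is essential. With signed weights, a Vandermonde system produces the required moments from $k$ points on the diagonal of $\mathbb R^k$.

The next theorem identifies $r(T)$ as the exact block size needed for screening. Here $A$ is the set of covariates already selected.

**Theorem 2.**

1. Under Assumption 1, suppose $F$ is not almost surely a function of $X_A$. Then there is a set $S$, disjoint from $A$ and with $|S|\le r(T)$, such that $\mathbb E(F\mid X_{A\cup S})\ne\mathbb E(F\mid X_A)$ with positive probability.
2. If there are $q\ge r(T)$ independent continuous covariates, some nonconstant $F$ satisfying Assumption 1 has $\mathbb E(F\mid X_S)=1/2$ whenever $|S|<r(T)$. One can take $F$ to be the conditional probability that $Y$ exceeds its median in model (1), with exponential errors and with each $f_t$ affine in the first binary digits of the covariates.

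Thus a population forward search with blocks of size $r(T)$ cannot stop before it has explained $F$, whereas a search with smaller blocks may never start. Pairs suffice for all such $F$ exactly when $T\le3$.

**Corollary 1.** In model (1), suppose $Z,\varepsilon,X_1,\dots,X_q$ are independent and $f_t(x)=\sum_jf_{tj}(x_j)$ with bounded measurable $f_{tj}$. Suppose that $Y$ is conditionally independent of $X_S$ given $X_A$ whenever $|S|\le r(T)$. Then $Y$ is conditionally independent of $X$ given $X_A$.

No separation between subgroups and no condition on the error law are required. We do not claim that $r(T)$ is sharp in Corollary 1, where all resolutions of $Y$ are available together.

**Corollary 2.** Let finitely many random variables be conditionally independent given a label with $T\ge2$ values. If all subfamilies of size at most $r(T)$ are independent, then the whole family is independent. This fails with $r(T)-1$ in place of $r(T)$.

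Finally, a statistical query of tolerance $\tau$ (Kearns 1998) specifies a function $\phi:\{-1,1\}^q\to[-1,1]$. It receives the mean of $\phi$ with an arbitrary error of at most $\tau$.

**Theorem 3.** Fix $T\ge2$, and let $k=r(T)$ and $q>k$. There is $\epsilon_0(T)>0$ such that the following holds for $0<\epsilon\le\epsilon_0(T)$ and for mixtures of $T$ product distributions on $\{-1,1\}^q$.

1. Learning such a mixture within total variation distance $\epsilon$, with probability $2/3$, requires at least $\frac13\tau^2\binom qk$ queries. So does distinguishing the uniform law from such mixtures at distance at least $\epsilon$ from it.
2. The testing problem can be solved with $\sum_{s=1}^k\binom qs$ queries of tolerance $c(T,\epsilon)/q$, where $c(T,\epsilon)>0$.

For fixed $T$ and $\epsilon$, if cost is the number of queries divided by $\tau^2$, uniformity testing therefore costs $q^{\Theta(T^{2/3})}$.

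## 4. Conclusion

In this article, we show that $T$ subgroups with product structure can hide interactions up to order $T^{2/3}$, and no further apart from a constant factor. The result fixes the block size needed for population screening under Assumption 1. It also improves the query lower bound for product mixtures as far as exact moment matching with the uniform law allows.

Three questions remain open: the leading constant in $T^*(k)$, the largest signal $\gamma$ attainable in (2) with $O(k^{3/2})$ components, and whether learning, like testing, is possible with exponent $O(T^{2/3})$.

## Appendix

### Proof of Theorem 1

The upper bound follows from Lemma 2 and $T^*(1)=1$. For the lower bound, fix a $k$-hidden measure $w$ with $T$ atoms. Let $\Omega$ be its support together with the origin, and let $\lambda$ be $w$ minus the unit mass at the origin. Then

$$\lambda(m_S)=0\ \ (S\subsetneq[k]),\qquad\lambda(m_{[k]})\ne0,\qquad\lambda>0\text{ off the origin}. \tag{4}$$

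Write $A+j$ for $A\cup\{j\}$, and define

$$V_A=\operatorname{span}\{m_S:S\subseteq A\}\subseteq\mathbb R^\Omega,\qquad\delta_j(A)=\dim V_{A+j}-\dim V_A .$$

Let $K=\mathbb R(z)$. The degree of a rational function is its order of growth at $z=\infty$. The functions of degree at most zero form a discrete valuation ring $\mathcal O$. We extend the degree to an algebraic closure $\bar K$. For a real vector space $V$, write $KV$, $\mathcal OV$ and $V[z]$ for its extensions of scalars.

For distinct $i,j\notin A$, call $j$ *absorbed by $(A,i)$* if

$$KV_{A+i+j}=KV_{A+i}+(m_i-z)KV_{A+j}. \tag{5}$$

Multiplying (5) by $V_{A'\setminus A}$ shows that it persists for every $A'\supseteq A$ that avoids $i$ and $j$.

Lemma 3 will show that most coordinates are absorbed when $T$ is small. Lemma 4 shows that positivity allows only a few to be. The first is similar in spirit to the hyperplane restriction theorem of Green (1989). The second borrows the construction of commuting operators from stabilized ranks in flat extension theory (Curto and Fialkow 1996).

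**Lemma 3.** Let $j\notin B$. There are at most $\delta_j(B)$ indices $i\in B$ such that $j$ is not absorbed by $(B\setminus\{i\},i)$.

*Proof of Lemma 3.* To a linear functional $\theta$ on $V_{B+j}/V_B$, associate the polynomial

$$\hat\theta(c)=\theta\Big(m_j\prod_{l\in B}(m_l-c_l)\Big),\qquad c\in\mathbb R^B.$$

This map is injective, so its image has dimension $\delta_j(B)$. If (5) fails for $i$, it also fails when $z$ is replaced by any real $a$, since specialization cannot increase rank. Hence, for every $a$, some nonzero $\hat\theta$ vanishes on $\{c_i=a\}$.

Label the failing indices $1,\dots,s$. In the order $i=s,\dots,1$, choose $a_i$ and then a nonzero $\hat\theta_i$ that vanishes on $\{c_i=a_i\}$. By avoiding finitely many values of $a_i$, we keep each $\hat\theta_l$ with $l>i$ nonzero on $\{c_i=a_i,\dots,c_{l-1}=a_{l-1}\}$.

Put $H_l=\{c_1=a_1,\dots,c_l=a_l\}$. Then $\hat\theta_l$ vanishes on $H_l$ but not on $H_{l-1}$. The $s$ polynomials are therefore linearly independent. $\square$

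**Lemma 4.** Let $A$, $\{i\}$ and $\mathcal J$ be disjoint, and let $n$ be a positive integer with $\delta_i(A)\le n$. Suppose every $j\in\mathcal J$ is absorbed by $(A,i)$ and has $\delta_j(A+i)\le n$. Then

$$|\mathcal J|\le4n^2+5n+2.$$

*Proof of Lemma 4.* If the set $R$ of remaining coordinates is nonempty, replace $\lambda$ by $(1+\eta m_R)\lambda$, with $\eta>0$ so small that the factor is positive. Then (4) holds with $[k]\setminus R$ in place of $[k]$. We may thus assume that $A$, $\{i\}$ and $\mathcal J$ exhaust the coordinates. Put $U=V_{A+i}$.

*Step 1: Commuting operators.* For $i\notin S$, let

$$N_S=KV_{S+i}/(m_i-z)KV_S .$$

This space has dimension $\delta_i(S)$. For $j\notin S+i$, both inclusion and multiplication by $m_j$ induce maps $N_S\to N_{S+j}$. By (5), the inclusion maps are surjective when $A\subseteq S$ and $j\in\mathcal J$.

Starting from $A$, add one or two coordinates of $\mathcal J$ whenever this lowers the dimension. After at most $2n$ coordinates we reach a set $A_1$ at which the process stops. Put $\mathcal J_1=\mathcal J\setminus A_1$ and $N=N_{A_1}$. Then $\dim N\le n$, the image of $U$ spans $N$, and $N\to N_{A_1\cup S}$ is an isomorphism for $S\subseteq\mathcal J_1$ with $|S|\le2$.

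For $j\in\mathcal J_1$, let $\mathsf Y_j:N\to N$ be multiplication by $m_j$ followed by the inverse of $N\to N_{A_1+j}$. By induction, for any $S\subseteq\mathcal J_1$, the product $\mathsf Y_S$ taken in any order sends $v$ to an element whose image in $N_{A_1\cup S}$ is $m_Sv$. The case $|S|=2$ shows that the operators commute.

Define the $K$-linear functional

$$G(f)=\sum_{\omega\in\Omega}\frac{\lambda(\omega)f(\omega)}{z-m_i(\omega)} .$$

By (4), it annihilates $(m_i-z)KV_S$ whenever $i\notin S$. It therefore induces a functional $\ell$ on $N$, and

$$\ell(\mathsf Y_Sv)=G(m_Sv),\qquad S\subseteq\mathcal J_1,\quad v\in KV_{A_1+i}. \tag{6}$$

For real $f$ we have $G(f)=\lambda(f)z^{-1}+O(z^{-2})$. With $v_*=m_{A_1+i}$, it follows that

$$\deg\ell(\mathsf Y_{\mathcal J_1}v_*)=-1,\qquad\deg\ell(\mathsf Y_Sv_*)\le-2\quad(S\subsetneq\mathcal J_1). \tag{7}$$

*Step 2: Each operator has few poles.* Fix $j\in\mathcal J_1$. By (5), the map

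$$m_i-z:\ K(V_{A+j}/V_A)\longrightarrow K(V_{A+i+j}/V_{A+i})$$

is surjective. Its matrix has at most $n$ rows, and its entries are polynomials of degree at most one. A nonzero maximal minor shows that its cokernel over $\mathbb R[z]$ has real dimension at most $n$. After dividing the matrix by $z$, the same argument in the variable $1/z$ shows that its cokernel over $\mathcal O$ has length at most $n$.

Send $v$ to the class of $m_jv$ in these cokernels. Let $\flat$ denote the substitution $z=m_i$, which turns elements of $\mathbb R^\Omega[z]$ into real functions. We obtain two facts.

(a) There are a real subspace $\mathcal Z_j\subseteq U[z]$ of codimension at most $n$ and a real linear map $\tilde{\mathsf Y}_j:\mathcal Z_j\to U[z]$ such that $m_jv-\tilde{\mathsf Y}_jv\in(m_i-z)V_{A+j}[z]$. In particular, $\tilde{\mathsf Y}_jv=\mathsf Y_jv$ in $N$, and $(\tilde{\mathsf Y}_jv)^\flat=m_jv^\flat$.

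(b) If $\Lambda$ is the image of $\mathcal OU$ in $N$, then $(\Lambda+\mathsf Y_j\Lambda)/\Lambda$ has length at most $n$.

*Step 3: Most operators have a pole at infinity.* By (7), $\ell\neq0$. Start with $W=K\ell\subseteq N^*$ and $J=\emptyset$. While some $j\in\mathcal J_1\setminus J$ has $W\mathsf Y_j\not\subseteq W$, add $j$ to $J$ and replace $W$ by $W+W\mathsf Y_j$. At the end,

$$|J|\le n,\qquad W=\operatorname{span}_K\{\ell\,\mathsf Y_S:S\subseteq J\},$$

and $W$ is invariant under $\mathsf Y_j$ for every $j\in B=\mathcal J_1\setminus J$.

Extending a basis at each stage gives a basis $\ell\,b_a(\mathsf Y)$ of $W$, where the $b_a$ are squarefree monomials in $J$. These monomials form a tree with at most $n$ vertices. Its root is $1$, and each child is its parent times one variable.

We claim that, for all but at most $n$ indices $j\in B$, the operator $\mathsf Y_j$ has an eigenvalue of positive degree on $W$. Otherwise, choose distinct $j_1,\dots,j_\rho\in B$, where $\rho=\dim W$, all of whose eigenvalues have degree at most zero. Triangularize these commuting operators simultaneously over $\bar K$, and let $\theta_a$ be the $a$th diagonal entry of $\mathsf Y_{j_a}$. Then $\prod_a(\mathsf Y_{j_a}-\theta_a)$ vanishes on $W$, so

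$$\ell\,\mathsf Y_J\prod_a(\mathsf Y_{j_a}-\theta_a)\,\mathsf Y_{B\setminus\{j_1,\dots,j_\rho\}}v_*=0 .$$

By (7), one term of the expansion has degree $-1$ and all the others have degree at most $-2$. This is impossible.

Let $B_1\subseteq B$ be the set of indices that have such an eigenvalue, and let $L=|B_1|$. We have shown that

$$L\ge|\mathcal J|-4n. \tag{8}$$

We may assume $L\ge1$.

*Step 4: A Gram matrix with a rapidly decaying determinant.* For each $j\in B_1$, fix an eigenvector $\varphi_j\in W\otimes\bar K$ whose eigenvalue has positive degree. Since $U$ spans $N$, the condition $\varphi_j(e)=0$ defines a proper real subspace of $U$. We can therefore choose $e\in U$ near $1$, positive on $\Omega$, with $\varphi_j(e)\ne0$ for all $j\in B_1$.

By commutativity,

$$\langle\ell P(\mathsf Y),\ell P'(\mathsf Y)\rangle=\ell\{P(\mathsf Y)P'(\mathsf Y)e\}$$

is a well-defined symmetric bilinear form on $W$, for which the $\mathsf Y_j$ with $j\in B$ are self-adjoint. Let $\bar W$ be the quotient of $W$ by the radical of this form. Elements of the radical annihilate $e$, so every $\varphi_j$ survives in the quotient.

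For $j\in B_1$, the characteristic polynomial of $\mathsf Y_j$ on $\bar W$ thus has a coefficient of degree at least one in $z$. Hence some real $c_j$ satisfies $\deg\det_{\bar W}(\mathsf Y_j-c_j)\ge1$. Put $u=\prod_{j\in B_1}(\mathsf Y_j-c_j)$, so that $\deg\det_{\bar W}u\ge L$.

Choose monomials $b_a$, $a\in I$, from the tree that give a basis of $\bar W$, and set

$$M_{aa'}=\ell\{b_a(\mathsf Y)b_{a'}(\mathsf Y)e\},\qquad M^u_{aa'}=\ell\{b_a(\mathsf Y)\,u\,b_{a'}(\mathsf Y)e\}.$$

Then $M$ is symmetric and invertible, and $\det M^u=\det M\cdot\det_{\bar W}u$.

By (6), the functionals $\ell b_a(\mathsf Y)$ and $\ell b_a(\mathsf Y)u$ map $\Lambda$ into $\mathcal O$. The vectors $b_{a'}(\mathsf Y)e$ lie in $\Lambda'=\sum_ab_a(\mathsf Y)\Lambda$, where the sum runs over the whole tree. By (b), each edge adds at most $n$ to the length of $\Lambda'/\Lambda$, so this length is at most $n^2$.

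By the elementary divisor theorem, each of $M$ and $M^u$ has the form $C_1\operatorname{diag}(z^{s_a})C_2$. Here $C_1$ and $C_2$ have entries in $\mathcal O$, $s_a\ge0$, and $\sum_as_a\le n^2$. By the Cauchy–Binet formula, all minors of both matrices have degree at most $n^2$.

A symmetric matrix can be diagonalized by congruence over $\mathcal O$, because $2$ is a unit. Write $M=C^{\top}\operatorname{diag}(d_a)\,C$ with $C$ invertible over $\mathcal O$, and let $\nu_a=\deg d_a$. The preceding bounds give

$$\sum_a\nu_a\le n^2-L,\qquad\sum_a\max(\nu_a,0)\le n^2. \tag{9}$$

*Step 5: A large space of polynomials.* Put $\sigma_a=-1-\max(\nu_a,\lceil\nu_a/2\rceil)$, and define

$$\mathcal P=\{p\in\mathbb R[z]^I:\deg(Cp)_a\le\sigma_a\text{ for all }a\}.$$

Every $p\in\mathcal P$ satisfies

$$p^\top Mp=O(z^{-2}),\qquad Mp=O(z^{-1}). \tag{10}$$

For large $s$, the polynomial vectors of degree at most $s$ form a space of dimension $|I|(s+1)$. Membership in $\mathcal P$ imposes $\sum_a(s-\sigma_a)$ linear conditions on Laurent coefficients. Since $\max(\nu,\lceil\nu/2\rceil)\le\{\nu+\max(\nu,0)+1\}/2$, (9) yields

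$$\dim\mathcal P\ge\sum_a(\sigma_a+1)\ge\frac{L-2n^2-n}{2}. \tag{11}$$

*Step 6: Positivity.* For $p\in\mathcal P$, put $p_a=0$ off $I$, and let $P=\sum_ap_ab_a$. Working from the leaves of the tree to its root, define

$$v_a=p_ae+\sum_{a'\text{ a child of }a}\tilde{\mathsf Y}_{j(a')}v_{a'},$$

where $j(a')$ is the variable on the edge. This requires $v_{a'}\in\mathcal Z_{j(a')}$, which amounts to at most $n$ linear conditions per edge. Impose these conditions, and also require that $P^\flat$ vanish at the origin. There are at most $n^2+1$ conditions in all.

By (a), the element $v\in U[z]$ at the root satisfies $v=P(\mathsf Y)e$ in $N$ and $v^\flat=P^\flat e$ on $\Omega$. For any $f\in\mathbb R^\Omega[z]$, the difference $G(f)-G(f^\flat)$ is a polynomial. Thus, if $P'$ is multilinear in $J$ with coefficients in $\mathbb R[z]$, (6) gives

$$\ell\{P'(\mathsf Y)P(\mathsf Y)e\}=G(P'v)=G(P'^\flat P^\flat e)+\text{a polynomial}. \tag{12}$$

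First take $P'=P$. Comparing coefficients of $z^{-1}$ in (10) and (12) gives

$$\lambda\{e(P^\flat)^2\}=0.$$

The measure $e\lambda$ is positive off the origin, and $P^\flat$ vanishes at the origin. Hence $P^\flat=0$ on $\Omega$.

Now take $P'=b_a$ in (12). Every entry of $Mp$ is then a polynomial, so (10) forces $Mp=0$, and hence $p=0$.

It follows that $\dim\mathcal P\le n^2+1$. By (11), $L\le4n^2+n+2$, and (8) completes the proof. $\square$

We now finish the proof of Theorem 1. The lower bound is immediate if $k<8$ or $T>k^2/512$, so assume that neither holds.

Let $h(a)$ be the average of $\dim V_A$ over sets of size $a$. It is nondecreasing and lies between $1$ and $T+1$. Put $s=\lfloor k/8\rfloor\ge k/16$. For some $a\in\{2s,2s+2,\dots,4s-2\}$,

$$h(a+2)-h(a)\le T/s\le16T/k .$$

Draw a set $A$ of size $a$ and distinct $i,j\notin A$ uniformly at random, and let $n=\lfloor128T/k\rfloor$. By Markov's inequality, each of the events $\delta_i(A)>n$ and $\delta_j(A+i)>n$ has probability at most $1/8$. By Lemma 3, the probability that $j$ is not absorbed by $(A,i)$ is at most

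$$\frac{16T}{k(a+1)}\le\frac{128T}{k^2}\le\frac14 .$$

Hence, for some $(A,i)$, the hypotheses of Lemma 4 hold with $\mathcal J$ containing at least half of the remaining coordinates. In particular, $|\mathcal J|\ge k/4$. By (3), $n\ge128$, so

$$k/4\le4n^2+5n+2\le5n^2\le5(128T/k)^2 .$$

This gives $T\ge k^{3/2}/600$. $\square$

### Proof of Theorem 2

For part 1, fix $X_A=x_A$. The resulting function of the other covariates satisfies Assumption 1, and it is nonconstant for a set of $x_A$ of positive probability. For each such $x_A$, Lemma 1 supplies a set $S$ with $|S|\le r(T)$. There are finitely many sets, so one of them works with positive probability.

For part 2, let $k=r(T)$, and scale (2) so that $|m_{tj}|<1$ and $\prod_j(1+|m_{tj}|)\le2$. Let $\dot A_j\in\{-1,1\}$ indicate on which side of its median $X_j$ falls. Take $Z$ and $\varepsilon$ independent of each other and of $X$, with $\Pr(Z=t)=w_t$ and $\varepsilon$ standard exponential. Set

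$$f_t(X)=-\log2+\sum_{j=1}^k\log(1+m_{tj}\dot A_j)\le0 .$$

Each $f_t$ is affine in the $\dot A_j$, and

$$F=\Pr(Y>0\mid X)=\sum_tw_te^{f_t(X)}=\tfrac12(1+\gamma\dot A_1\cdots\dot A_k).$$

Thus zero is the median of $Y$, and $F$ has the stated properties. $\square$

### Proof of Corollaries 1 and 2

In Corollary 1, $Y_0=f_Z(X)$ is bounded, so its conditional characteristic functions are entire. The characteristic function of $\varepsilon$ is nonzero near the origin. The assumed conditional independences therefore pass from $Y$ to $Y_0$.

For each rational $\theta$, the function $\mathbb E(e^{\theta Y_0}\mid X)$ satisfies Assumption 1. By Theorem 2, it is a function of $X_A$. These transforms determine the conditional law of $Y_0$, and hence that of $Y$.

For Corollary 2, take a minimal dependent subfamily $S$. As in Lemma 1, there are centered indicators $a_j$ whose product has nonzero mean over $S$ and zero mean over every nonempty proper subset. The law of $\{\mathbb E(a_j\mid Z)\}_{j\in S}$ is then $|S|$-hidden, so $|S|\le r(T)$. Sharpness follows from (2). $\square$

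### Proof of Theorem 3

For part 1, we use the Fourier counting argument of Blum et al. (1994). Put $\chi_S(x)=\prod_{j\in S}x_j$. By (2), for each $S$ of size $k$, the law $P_S$ with density $1+\gamma\chi_S$ is a mixture of $T$ product distributions. Here $0<\gamma\le1$ depends only on $T$. These laws are at distance $\gamma/2$ from the uniform law and from each other. Take $\epsilon_0=\gamma/5$.

By Parseval's identity, the uniform mean of a query is a valid answer for all but $\tau^{-2}$ of the $P_S$. Fix the algorithm's random seed, and give that answer whenever it is valid. After $M$ queries, the transcript is the uniform one for all but $M/\tau^2$ sets $S$.

Averaging over the seed and over $S$, a test needs $M/\tau^2\ge\frac13\binom qk$. A fixed estimate is within $\epsilon$ of at most one $P_S$, so a learner needs $M/\tau^2+1\ge\frac23\binom qk$. Since $\binom qk\ge3$, this implies the same bound.

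For part 2, let $P$ be a mixture with weights $w_t$ and coordinate means $m_{tj}$. Suppose $|P(\chi_S)|\le\eta$ whenever $1\le|S|\le k$. Since $k\ge2$, the vectors $m_j\in L^2(w)$ have pairwise inner products of absolute value at most $\eta$.

The set $H=\{j:w(m_j^2)>T\eta\}$ has at most $T$ elements. Otherwise, $T+1$ vectors in a space of dimension at most $T$ would have a strictly diagonally dominant Gram matrix. By the Pinsker and Jensen inequalities, replacing $m_{tj}$ by zero for all $j\notin H$ changes $P$ by at most $\sqrt{qT\eta}$ in total variation.

The mixtures of $T$ product distributions on at most $T$ coordinates form a compact set. By the definition of $r(T)$, such a mixture is uniform if its moments of orders $1,\dots,k$ vanish. Hence the marginal of $P$ on $H$ is within $\epsilon/3$ of uniform once $\eta$ is below a positive constant depending only on $T$ and $\epsilon$.

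For $\eta=3c(T,\epsilon)/q$ with $c(T,\epsilon)$ small enough, $P$ is therefore at distance less than $\epsilon$ from uniform. Query all these moments with tolerance $\eta/3$, and reject uniformity if some answer exceeds $\eta/2$ in absolute value. $\square$

## References

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994), "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," in *Proceedings of the 26th ACM Symposium on Theory of Computing*.

Chen, S., and Moitra, A. (2019), "Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications," in *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Curto, R. E., and Fialkow, L. A. (1996), "Solution of the Truncated Complex Moment Problem for Flat Data," *Memoirs of the American Mathematical Society*, 119, no. 568.

Fan, J., Feng, Y., and Song, R. (2011), "Nonparametric Independence Screening in Sparse Ultra-High-Dimensional Additive Models," *Journal of the American Statistical Association*, 106, 544–557.

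Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Feldman, J., O'Donnell, R., and Servedio, R. A. (2008), "Learning Mixtures of Product Distributions over Discrete Domains," *SIAM Journal on Computing*, 37, 1536–1564.

Green, M. (1989), "Restrictions of Linear Series to Hyperplanes, and Some Results of Macaulay and Gotzmann," in *Algebraic Curves and Projective Geometry*, Berlin: Springer.

Kearns, M. (1998), "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM*, 45, 983–1006.

Li, J., Zhang, W., Wang, P., Li, Q., Zhang, K., and Liu, Y. (2022), "Nonparametric Prediction Distribution from Resolution-Wise Regression with Heterogeneous Data," *Journal of Business & Economic Statistics*, DOI: 10.1080/07350015.2022.2115498.

Miranda, R. (1995), *Algebraic Curves and Riemann Surfaces*, Providence: American Mathematical Society.

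Tchakaloff, V. (1957), "Formules de Cubatures Mécaniques à Coefficients Non Négatifs," *Bulletin des Sciences Mathématiques*, 81, 123–134.

Xu, M., Chen, M., and Lafferty, J. (2016), "Faithful Variable Screening for High-Dimensional Convex Regression," *Annals of Statistics*, 44, 2624–2660.

Zhang, K. (2019), "BET on Independence," *Journal of the American Statistical Association*, 114, 1620–1637.
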